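# Colour Symmetry and Complete Coupling in the Anti-Ferromagnetic Potts Model

Claude

*Autonomous unpublished manuscript*

# Abstract

Coupling from the past simulates a Markov chain from all of its states with shared randomness, and it cannot return a sample before these copies have coalesced. In this paper, we ask at which temperature coalescence itself, as opposed to its detection by a bounding chain, fails for the Glauber dynamics of the anti-ferromagnetic $q$-state Potts model with parameter $B\in[0,1)$. The answer depends on whether the coupling treats all colours alike.

Our main result is a threshold at $(1-B)\Delta=\frac{q^2}{2(q-1)}$ on random $\Delta$-regular graphs, which is sharp as $\Delta\to\infty$, uniformly in $q\ge3$ and $B$. Below it, Huber's complete coupling coalesces in $\mathrm O(n^2)$ expected steps. Between it and the uniqueness threshold $(1-B)\Delta=q$, every local complete coupling that is invariant under permutations of the colours needs exponentially many steps. For proper colourings the threshold is $q=2\Delta$, twice the number of colours needed for rapid mixing. For fixed $q$ we show that symmetry is the only obstacle: a coupling built from a fixed ordering of the colours coalesces on all graphs, asymptotically up to the uniqueness threshold.

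# 1 Introduction

The anti-ferromagnetic Potts model describes random colourings of a graph in which neighbours prefer to differ. For an $n$-vertex graph $G=(V,E)$ of maximum degree $\Delta$ and a parameter $B\in[0,1)$, its Gibbs distribution $\mu_G$ gives a colouring $x:V\to[q]$ probability proportional to $B^{m(x)}$, where $m(x)$ counts monochromatic edges. With the convention $0^0=1$, the case $B=0$ is the uniform distribution over proper colourings. The Glauber dynamics for this model repeatedly picks a uniform vertex and redraws its colour from the conditional distribution given its neighbours.

To obtain exact samples by coupling from the past [23], one needs a *complete coupling* of the dynamics. This is a random map on colourings which moves each colouring according to the Glauber transition probabilities. Independent copies of the map are composed until the result is constant, at which point we say that the coupling has *coalesced*. The dynamics has many complete couplings, and they need not coalesce equally fast.

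The thesis [7] uses two ways of sharing a random colour between all copies of the Potts model. The first, due to Huber [15], is rejection sampling from a common sequence of proposals, and it treats all colours alike. The second appears inside the compress update of [7]. It lists the colours in increasing order and inverts their cumulative distribution at a common random number. The order looks like an implementation detail, since the model is invariant under permutations of the colours. We ask whether it is one. How cold can the model be before every colour-symmetric complete coupling fails to coalesce, and can a coupling do better by breaking the symmetry?

## 1.1 Approximate Sampling

Fast coalescence implies fast mixing, so approximate sampling marks the limit of what can be hoped for. Jerrum [18] proved rapid mixing for proper colourings when $q>2\Delta$ by coupling two copies of the dynamics. Dyer and Frieze [9] observed that such a coupling improves after a warm-up period, and Molloy [21] pushed this idea to about $1.489\Delta$ colours on graphs of large girth and degree.

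The natural limit is $(1-B)\Delta=q$. This is the uniqueness threshold on the $\Delta$-regular tree [2, 25], and beyond it approximate counting is NP-hard for even $q$ [11]. Boban et al. [5] have recently shown that, for fixed $B$ and large $\Delta$, the Glauber dynamics mixes in $\mathrm O(n\log n)$ steps on all graphs when $q\ge(1+\epsilon)(1-B)\Delta$.

## 1.2 Perfect Sampling

Work on coupling from the past for these models has concentrated on detecting coalescence with bounding chains [15]. For proper colourings, Bhandari and Chakraborty [4] reached $q>3\Delta$ by letting each update depend on the current bounding lists, and the thesis [7] extends their algorithm to the Potts model for $q>(3-B)\Delta$. The constant for colourings was lowered to $8/3$ by Jain, Sah and Sawhney [17] and to $5/2$ by Ding, Liu, Yin and Zhou [8]. Perfect samplers can also be derived from rapid mixing without any coupling [13].

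Ding et al. also show that for $q<2.5\Delta-1$ there are bounding lists whose total size grows in expectation under every bounding chain. This restricts a method of detection, and does not say whether the copies actually coalesce. They ask whether fast coalescence requires stronger conditions than rapid mixing. In Statistical Physics the failure of coalescence is called *damage spreading*. Studies of spin glasses and hard spheres, largely numerical, indicate that its onset depends on the coupling and need not be a phase transition of the model [3, 16, 22]. We know of no rigorous determination of this onset for the anti-ferromagnetic Potts model with $q\ge3$.

## 1.3 Overview

In Section 2 we define the couplings under study. A complete coupling is *local* if all copies update the same vertex, using a random rule that reads only this vertex and its neighbours. It is *symmetric* if the law of the rule is invariant under permutations of the colours. The rules are otherwise arbitrary, and may be tailored to the graph and to the vertex. We write $T$ for the number of steps until coalescence.

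Section 3 proves a lower bound for all symmetric local couplings, and Section 4 shows that Huber's coupling attains it.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$, $q\ge3$ and $B\in[0,1)$ with $(1-B)\Delta\le(1-\epsilon)q$. Let $G$ be a uniformly random $\Delta$-regular graph on $n$ vertices. With probability tending to one as $n\to\infty$:*

*(i) If $(1-B)\Delta\ge(1+\epsilon)\frac{q^2}{2(q-1)}$, then every symmetric local complete coupling on $G$ has $\mathbb P(T\le e^{\xi n})\le e^{-\xi n}$, where $\xi=\xi(\epsilon,q,B,\Delta)>0$.*

*(ii) If $(1-B)\Delta\le(1-\epsilon)\frac{q^2}{2(q-1)}$, then Huber's coupling on $G$ has $E[T]=\mathrm O(n^2)$.*

Part (ii) needs only a mild bound on the number of common neighbours of two vertices, and it holds on all graphs when $q\le\sqrt\Delta$ (Theorem 17). Section 4 also treats the *ordered coupling*, which inverts the cumulative distribution of the colours.

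**Theorem 2.** *For every $q\ge3$ and $\epsilon\in(0,1)$ there is a $\Delta_0$ such that, if $\Delta\ge\Delta_0$ and $(1-B)\Delta\le(1-\epsilon)q$, then the ordered coupling has $E[T]=\mathrm O(n^2)$ on every $n$-vertex graph of maximum degree at most $\Delta$.*

| # of colours | best symmetric coupling | ordered coupling | tree uniqueness |
|---|---|---|---|
| $3$ | $9/4$ | $3$ | $3$ |
| $4$ | $8/3$ | $4$ | $4$ |
| fixed $q$ | $\frac{q^2}{2(q-1)}$ | $q$ | $q$ |

Table 1: The values of $(1-B)\Delta$ reached as $\Delta\to\infty$.

For proper colourings with $(1+\epsilon)\Delta\le q\le(2-\epsilon)\Delta$ and $\Delta$ large, the dynamics thus mixes in $\mathrm O(n\log n)$ steps while every symmetric local coupling takes exponential time. This answers the question of [8] for that class of couplings. The two theorems also show that the order of the colours matters. For fixed $q$, between the two thresholds, the ordered coupling coalesces in $\mathrm O(n^2)$ steps. If the order is reshuffled at every step then the coupling becomes symmetric, and it needs exponentially many steps.

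# 2 Complete Couplings of the Glauber Dynamics

This section collects elementary facts about the conditional distribution at a vertex and then defines our couplings. Throughout, $G$ has maximum degree at most $\Delta$, we write $N[v]$ for $v$ together with its neighbours, and

$$\beta=1-B,\qquad \lambda=\frac{\beta\Delta}{q},\qquad \alpha=\frac{\lambda}{1-\lambda},\qquad \kappa=2\lambda\Big(1-\frac1q\Big).$$

We always assume that $\lambda<1$. The threshold in Theorem 1 is $\kappa=1$. Constants in $\mathrm O(n^2)$ may depend on $q$ and $\Delta$.

## 2.1 The Conditional Distribution

Let $m(x,v,c)$ be the number of neighbours of $v$ that have colour $c$ in $x$, and put

$$W_x(v,c)=B^{m(x,v,c)},\qquad Z_x(v)=\sum_{c}W_x(v,c),\qquad p_x(v,c)=\frac{W_x(v,c)}{Z_x(v)}.$$

For a neighbour $w$ of $v$, let $p^w_x(v,\cdot)$ be the same distribution computed with the edge $vw$ deleted.

**Lemma 3.** *For all colourings $x,y$, vertices $v$, neighbours $w\sim v$ and colours $c$:*

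*(a) $Z_x(v)\ge(1-\lambda)q$, and hence $\beta p_x(v,c)\le\alpha/\Delta$.*

*(b) $\big(W_y(v,c)-W_x(v,c)\big)_+\le\beta\,W_y(v,c)\,\big|\{u\sim v:x(u)=c\ne y(u)\}\big|$.*

*(c) $p_x(v,c)=p^w_x(v,c)\,B^{\mathbf 1[x(w)=c]}\big/\big(1-\beta p^w_x(v,x(w))\big)$.*

*Parts (a) and (b) also hold with the edge $vw$ deleted.*

*Proof.* Parts (a) and (b) follow from $B^m\ge1-\beta m$ for integers $m\ge0$. For (c), restoring the edge $vw$ multiplies the weight of the colour $x(w)$ by $B$ and leaves the other weights unchanged. □

By (a), the dynamics is defined on all of $[q]^V$, even when $B=0$.

## 2.2 Local and Symmetric Couplings

**Definition 4.** A *rule* at $v$ is a random function $f_v:[q]^V\to[q]$ which depends only on the colours in $N[v]$ and satisfies $\mathbb P(f_v(x)=c)=p_x(v,c)$ for all $x$ and $c$. A *local complete coupling* consists of a rule at each vertex. In each step it picks $v$ uniformly, draws a fresh copy of $f_v$, and recolours $v$ with $f_v(x)$ in every colouring $x$. It is *symmetric* if $x\mapsto\sigma^{-1}(f_v(\sigma\circ x))$ has the same law as $f_v$ for every $v$ and every permutation $\sigma$ of $[q]$. Its *coalescence time* $T$ is the first $t$ for which the composition of the first $t$ steps is a constant map.

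The steps are independent and identically distributed. The number of steps that coupling from the past must look back, even with perfect detection, therefore has the same law as $T$. We study the following two rules.

**Algorithm 1:** Huber's rule at $v$

> **Seed:** independent pairs $(c_k,\gamma_k)_{k\ge1}$, each uniform on $[q]\times[0,1)$
>
> **Output on $x$:** the colour $c_k$, for the least $k$ with $\gamma_k<W_x(v,c_k)$

**Algorithm 2:** the ordered rule at $v$

> **Seed:** a number $\zeta$, uniform on $[0,1)$
>
> **Output on $x$:** the least colour $c$ with $\zeta<\sum_{c'\le c}p_x(v,c')$

Huber's rule is symmetric and the ordered rule is not. When $B=0$, Huber's rule returns the first available colour in a uniformly random order.

# 3 Slow Coalescence of Symmetric Couplings

In this section we prove Theorem 1(i). Section 3.1 shows that a rule which must serve all colours of a neighbour at once transmits disagreements often, on average over pairs of colours. Section 3.2 uses symmetry to pass from the average pair to every pair, at almost every vertex of a typical colouring. Section 3.3 concludes that the disagreements between two copies survive for exponentially long.

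Throughout the section $\lambda\le1-\epsilon$, $\kappa\ge1+\epsilon$, and $\Delta$ is large in terms of $\epsilon$. Note that $\alpha\le1/\epsilon$ and $q<2\Delta$.

## 3.1 The Cost of a Complete Coupling

For an edge $vw$ and a colouring $x$, let $x^a$ be $x$ with $w$ recoloured $a$, and define

$$\rho_x(v,w;a,b)=\mathbb P\big(f_v(x^a)\ne f_v(x^b)\big).$$

This depends on $x$ only through the colours in $N[v]\setminus\{w\}$. The counting step in the next lemma is the one behind the integrality gap of Kleinberg and Tardos for uniform metric labelling [19]; see [1] for related bounds on couplings.

**Lemma 5.** *Fix an edge $vw$, a rule at $v$ and a colouring $x$, and write $p=p^w_x(v,\cdot)$. Let $A$ be a set of $k\ge2$ colours and let $p_*=\min_{a\in A}p(a)$. Then*

$$\sum_{\{a,b\}\subseteq A}\min\{\rho_x(v,w;a,b),\,\beta p(A)\}\ \ge\ (k-1)\beta\,\Gamma,\qquad\text{where }\ \Gamma=\sum_{c\in A}p(c)(1-p(c))-(1-p(A))\,p_*.$$

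*Proof.* We may assume that $\Gamma>0$. Let $s$ be the probability that the colours $f_v(x^a)$, $a\in A$, are not all equal. With $p^a=p_{x^a}(v,\cdot)$, we have

$$s\ge\sum_{c\in[q]}\Big(p(c)-\min_{a\in A}p^a(c)\Big).$$

We evaluate the terms with Lemma 3(c). For $c\in A$, the choice $a=c$ shows that the term is at least

$$\frac{\beta p(c)(1-p(c))}{1-\beta p(c)}\ge\frac{\beta p(c)(1-p(c))}{1-\beta p_*}.$$

For $c\notin A$, a colour $a$ with $p(a)=p_*$ shows that the term is at least $-\beta p_*p(c)/(1-\beta p_*)$. Summing gives $s\ge\beta\Gamma$.

When $k$ colours are not all equal, at least $k-1$ pairs of them differ. Hence the numbers $\rho=\rho_x(v,w;a,b)$ sum to at least $(k-1)s$. Each is at most $s$, so $\min\{\rho,\beta p(A)\}\ge\frac\rho s\min\{s,\beta p(A)\}$. The sum in the statement is therefore at least $(k-1)\min\{s,\beta p(A)\}$, and the lemma follows because $\Gamma\le p(A)$. □

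## 3.2 Weak Vertices

Fix a symmetric local complete coupling on a $\Delta$-regular graph. Set $k_0=\lceil32/\epsilon^2\rceil$ and $K=k_0/\epsilon$.

**Definition 6.** The *growth rate* of the colours $a\ne b$ at a vertex $w$ in a colouring $x$ is

$$R_x(w;a,b)=\sum_{v\sim w}\min\{\rho_x(v,w;a,b),\,K/\Delta\}.$$

The vertex $w$ is *weak* in $x$ if $R_x(w;a,b)<1+\epsilon/2$ for some $a\neq b$.

Weakness depends only on the colours within distance two of $w$. We first estimate its probability under the *free measure* on a tree. In this measure the root has a uniform colour. Each other vertex, independently given its parent, takes its parent's colour with probability $B/(q-\beta)$ and each remaining colour with probability $1/(q-\beta)$.

**Lemma 7.** *Suppose that the ball of radius two about $w$ is a tree and is coloured according to the free measure. Then $w$ is weak with probability at most $\Delta^{-10}$.*

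*Proof.* Fix $a\ne b$ and condition on $x(w)$. The $\Delta$ terms of $R_x(w;a,b)$ are then independent and lie in $[0,K/\Delta]$.

Consider the term of a neighbour $v$. The law of $x(v)$ is within total variation distance $\beta/q\le1/\Delta$ of uniform. Making it uniform therefore changes the mean of the term by at most $K/\Delta^2$. Let $\theta$ be the mean after this change. The law of the colours on $N[v]\setminus\{w\}$ is now invariant under permutations of $[q]$. Since the rule is symmetric, $\theta$ is the same for all pairs $a\ne b$.

Take any set $A$ of $k=\min\{q,k_0\}$ colours. Lemma 3(a) gives $\beta p(A)\le K/\Delta$, so Lemma 5 yields

$$\theta\ge\frac{2\beta}{k}E[\Gamma].$$

Suppose first that $q\le k_0$. Then $A=[q]$ and $\Gamma=1-\sum_cp(c)^2$. By Chebyshev's inequality, with probability $1-o(1)$ as $\Delta\to\infty$, every colour appears $\Delta/q+\mathrm O(\Delta^{2/3})$ times among the children of $v$. Since $\beta\le k_0/\Delta$, this gives $p(c)=1/q+o(1)$ for all $c$. Hence $\Delta\theta\ge\kappa-o(1)$.

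Suppose next that $q>k_0$. Then $p(c)\le1/(\epsilon k)$ for all $c$ and $p_*\le p(A)/k$. Hence $\Gamma\ge p(A)\big(1-\frac2{\epsilon k}\big)\ge p(A)(1-\frac\epsilon{16})$. By symmetry $E[p(A)]=k/q$, so $\Delta\theta\ge2\lambda(1-\frac\epsilon{16})\ge\kappa-\frac\epsilon8$.

In both cases $R_x(w;a,b)$ has conditional mean at least $1+3\epsilon/4$. By Hoeffding's inequality it falls below $1+\epsilon/2$ with probability at most $\exp(-\epsilon^2\Delta/(8K^2))$. A union bound over the fewer than $4\Delta^2$ pairs $(a,b)$ finishes the proof. □

To transfer this estimate to a finite graph, we use the following result.

**Theorem 8** (Wu, Xu and Yang [25, Theorem 1.1])**.** *If $q\ge2$, $B\in[0,1]$ and $(1-B)\Delta<q$, then the free measure is the only Gibbs measure of the Potts model on the infinite $\Delta$-regular tree.*

Every limit of Gibbs distributions on growing balls, with any boundary colourings, is a Gibbs measure. By compactness there is thus a radius $r=r(q,B,\Delta)\ge3$ with the following property. Under every colouring of the vertices at depth $r$, the law of the ball of radius two is within total variation distance $\Delta^{-10}$ of the free measure.

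**Lemma 9.** *With probability tending to one, a random $\Delta$-regular graph on $n$ vertices has the following properties.*

*(G1) For all but $\Delta^{-10}n$ vertices, the ball of radius $r$ induces a tree.*

*(G2) No two vertices have three common neighbours.*

*(G3) Every set of $s\le n/\Delta^4$ vertices spans at most $3s/2$ edges.*

*Proof.* It suffices to work in the configuration model [24]. There the expected number of copies of a fixed graph with $i$ vertices and $j$ edges is $\mathrm O(n^{i-j})$, which gives (G1) and (G2).

For (G3), fix a set of size $s$ and expose the partners of its $s\Delta$ half-edges one at a time. Each exposure lands in the set with conditional probability at most $2s/n$. With $j=\lceil3s/2\rceil$, the probability that some set of size $s$ spans $j$ edges is therefore at most

$$\binom ns\binom{s\Delta}{j}\Big(\frac{2s}n\Big)^j\le\Big(\frac{en}s\Big)^s\Big(\frac{4\Delta s}n\Big)^{3s/2}=\Big(8e\,\Delta^{3/2}\sqrt{s/n}\Big)^s.$$

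This is at most $2^{-s}$ for $s\le n/\Delta^4$, and it tends to zero for each fixed $s$. Its sum over $s$ thus tends to zero. □

Call a colouring *typical* if it has at most $4\Delta^{-10}n$ weak vertices.

**Lemma 10.** *If $G$ satisfies (G1), then a sample from $\mu_G$ is typical with probability $1-e^{-\Omega(n)}$, uniformly over symmetric local complete couplings.*

*Proof.* Greedily split the vertices whose ball of radius $r$ is a tree into $J=\Delta^{2r+1}$ classes, so that members of a class are more than $2r$ apart. Fix a class $C$, and condition on all colours outside the balls of radius $r-1$ about its members. These balls are then coloured independently. By Lemma 7 and the choice of $r$, each member is weak with probability at most $2\Delta^{-10}$.

By Hoeffding's inequality, more than $2\Delta^{-10}|C|+\Delta^{-10}n/J$ members are weak with probability at most $\exp(-2\Delta^{-20}n/J^2)$. Sum over the classes, and count the exceptional vertices of (G1) as weak. □

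## 3.3 Survival of the Disagreements

We start one copy from $\mu_G$, so that it is very likely to be typical at all times. This device was used for upper bounds by Hayes and Vigoda [14]. The dependence between that copy and the disagreements then does not matter, because a vertex that is not weak spreads a disagreement in any pair of colours.

*Proof of Theorem 1(i).* Let $G$ satisfy (G1) and (G3). Given $D\subseteq V$, call a pair $(w,v)$ with $w\in D$ and $v\sim w$ *isolated* if $N[v]\cap D=\{w\}$. We claim that if $|D|\le n/\Delta^6$, then at most $6|D|$ of these pairs are not isolated.

To see this, let $U$ be the set of vertices outside $D$ with at least two neighbours in $D$. Let $e_1$ count the edges inside $D$ and let $e_2$ count those between $D$ and $U$. Exactly $2e_1+e_2$ pairs are not isolated. We have $|U|\le e_2/2$ and $|D\cup U|\le n/\Delta^4$, so (G3) gives $e_1+e_2\le\frac32(|D|+e_2/2)$. Thus $4e_1+e_2\le6|D|$, which proves the claim.

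Now draw $X_0$ from $\mu_G$, and obtain $Y_0$ by shifting all of its colours cyclically. Run both through the coupling. Let $D_t$ be the set on which $X_t$ and $Y_t$ differ, and let $d_t=|D_t|$. Then $d_0=n$, each step changes $d_t$ by at most one, and $X_t$ has law $\mu_G$ for every $t$.

Put $d^-=\lceil n/(2\Delta^6)\rceil$ and $d^+=\lfloor n/\Delta^6\rfloor$. Suppose that $X_t$ is typical and $d^-\le d_t\le d^+$. If $(w,v)$ is isolated for $D_t$, then updating $v$ creates a disagreement with probability exactly $\rho_{X_t}(v,w;X_t(w),Y_t(w))$. Distinct isolated pairs have distinct vertices $v$. Given the past, $d_t$ therefore increases with probability at least

$$\frac1n\Big[\Big(1+\frac\epsilon2\Big)\big(d_t-4\Delta^{-10}n\big)-6d_t\frac K\Delta\Big]\ \ge\ \Big(1+\frac\epsilon4\Big)\frac{d_t}n.$$

It decreases with probability at most $d_t/n$. Consequently $(1+\epsilon/4)^{-d_t}$ is a supermartingale for as long as these two suppositions hold.

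Suppose that $T\le N$. Then either $X_t$ is atypical for some $t\le N$, or there is a time $s\le N$ with $d_s=d^+$ after which $d_t$ falls to $d^-$ without exceeding $d^+$ and with $X_t$ typical throughout. By Lemma 10 and optional stopping,

$$\mathbb P(T\le N)\le(N+1)\Big(e^{-\Omega(n)}+(1+\epsilon/4)^{-(d^+-d^-)}\Big).$$

Taking $N=\lfloor e^{\xi n}\rfloor$ for a sufficiently small $\xi>0$ completes the proof. □

# 4 Fast Coalescence

We turn to the upper bounds. Section 4.1 reduces coalescence to a bound on the influence of one vertex after a warm-up, and Section 4.2 computes this influence for our two rules. The warm-up is analysed for a bounded number of colours in Section 4.3 and for many colours in Section 4.4. Section 4.5 assembles the proofs.

We work in continuous time, with each vertex updated at the rings of its own Poisson clock of rate one. The warm-up has length $\tau=\ln^2\Delta$. We write $M$ for the adjacency matrix of $G$ divided by $\Delta$; it is symmetric and non-negative, with row sums at most one. The notation $o(1)$ refers to $\Delta\to\infty$, uniformly in $G$, $B$ and the initial colourings.

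## 4.1 Path Coupling after a Warm-Up

The next lemma combines path coupling [6] with a warm-up, in the manner of [9, 10].

**Lemma 11.** *Fix $K,L\ge1$ and $\gamma\in(0,1)$, and let $\Delta$ be sufficiently large. Let $\delta$ be a metric on $[q]$ whose non-zero values lie in $[1,L]$. Suppose that a local complete coupling admits influences $I_{x,y}(w,v)\in[0,K/\Delta]$ with*

$$E\big[\delta(f_v(x),f_v(y))\big]\le\sum_{w\sim v}I_{x,y}(w,v)\,\delta(x(w),y(w))\tag1$$

*for all $x,y,v$. Suppose also that, for all $w$ and all initial states of two coupled copies,*

$$\mathbb P\Big(\sum_{v\sim w}I_{X_\tau,Y_\tau}(w,v)>1-\gamma\Big)\le\exp(-\Delta^{1/4}).\tag2$$

*Then $E[T]=\mathrm O(n^2)$.*

*Proof.* Let $X_0$ and $Y_0$ differ at a single vertex $o$. Put $h_t(v)=E[\delta(X_t(v),Y_t(v))]$ and $H_t=\sum_vh_t(v)$. By (1), $\frac d{dt}h_t\le KMh_t$ entrywise, so $h_t\le e^{KtM}h_0$. It follows that $H_t\le Le^{Kt}$ and that

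$$\sum_{v:\,\mathrm{dist}(v,o)>R}h_t(v)\le L\sum_{j>R}\frac{(Kt)^j}{j!}\le L\,2^{-R}e^{2Kt}.$$

Take $t_1=\ln^3\Delta$ and $R=\lceil\ln^4\Delta\rceil$. By the Markov property, (2) holds at every time $t\ge\tau$. We sum (1) over $v$. The total influence of $w$ is at most $1-\gamma$ outside the event in (2), and at most $K$ on it. Treating vertices within distance $R$ of $o$ separately from the rest, we obtain for $t\in[\tau,t_1]$

$$\frac d{dt}H_t\le-\gamma H_t+KL\Big(\Delta^{R+1}e^{-\Delta^{1/4}}+2^{-R}e^{2Kt_1}\Big)=-\gamma H_t+o(1).$$

Hence $H_{t_1}\le Le^{K\tau-\gamma(t_1-\tau)}+o(1)\le\frac12$.

All colourings are moved by the same random map. By the triangle inequality, a period of length $t_1$ thus at least halves the expected Hamming distance between any two colourings. Comparing every colouring with a fixed one, we see that the composed map is non-constant after $j$ periods with probability at most $q^nn2^{-j}$. The expected number of periods is $\mathrm O(n\log q)$, and a period contains $nt_1$ steps on average. Wald's identity gives the result. □

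## 4.2 Influences of the Two Updates

**Lemma 12.** *Huber's rule satisfies (1) for the metric $\delta(a,b)=\mathbf 1[a\ne b]$ and the influences*

$$I_{x,y}(w,v)=\beta p_y(v,x(w))\big(1-p_x(v,x(w))\big)+\beta p_x(v,y(w))\big(1-p_y(v,y(w))\big)\le\frac{2\alpha}\Delta.$$

*Proof.* Consider the first proposal accepted by at least one of $x$ and $y$. If both accept it, their new colours agree. By Lemma 3(b), it has colour $c$ and is accepted by $y$ alone with probability

$$\frac{(W_y(v,c)-W_x(v,c))_+}{\sum_{c'}\max\{W_x(v,c'),W_y(v,c')\}}\le\beta p_y(v,c)\,\big|\{w\sim v:x(w)=c\ne y(w)\}\big|.$$

On this event $f_v(x)$ is determined by the later proposals, so it differs from $c$ with probability $1-p_x(v,c)$. Sum over $c$, and add the same bound with $x$ and $y$ exchanged. The final inequality is Lemma 3(a). □

**Lemma 13.** *Let $B>0$ and $\ell=\ln(1/B)$. For $s\in[0,1]$ let $p_s$ be the distribution proportional to $p_x(v,\cdot)^{1-s}p_y(v,\cdot)^s$, and let $\omega_{x,y}(v)=\max_{s,c}|qp_s(c)-1|$. The ordered rule satisfies (1) for the metric $\delta(a,b)=|a-b|$ and the influences*

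$$I_{x,y}(w,v)=\frac\ell q\big(1+2q\,\omega_{x,y}(v)\big).$$

*Proof.* Write $\omega=\omega_{x,y}(v)$ and $P_s(k)=\sum_{c\le k}p_s(c)$. Exactly one of the two new colours is at most $k$ with probability $|P_1(k)-P_0(k)|$, so

$$E|f_v(x)-f_v(y)|=\sum_{k<q}|P_1(k)-P_0(k)|.$$

Differentiating gives

$$\frac d{ds}P_s(k)=\ell\sum_{w\sim v}\big(\psi_{s,k}(x(w))-\psi_{s,k}(y(w))\big),\qquad\psi_{s,k}(c)=p_s(c)\big(\mathbf 1[c\le k]-P_s(k)\big).$$

Replacing the factor $p_s(c)$ by $1/q$ changes $\psi_{s,k}(c)$ by at most $\omega/q$. For $a\ne b$ we therefore have

$$\sum_{k<q}|\psi_{s,k}(a)-\psi_{s,k}(b)|\le\frac{|a-b|+2q\omega}q\le\frac{1+2q\omega}q\,|a-b|.$$

Integrating over $s$ proves (1). □

If all conditional distributions were uniform, a vertex of degree $\Delta$ would have total influence $\kappa$ under Huber's rule, and total influence $\ell\Delta/q\approx\lambda$ under the ordered rule. The next two subsections show that the warm-up brings us close enough to this situation. They concern a single copy of the dynamics, whose law does not depend on the coupling.

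## 4.3 Warm-Up with Few Colours

Write $\operatorname{av}$ for the average over the $q$ colours. Define $F:\mathbb R^q\to\mathbb R^q$ by

$$F(z)_c=\frac{e^{-\lambda z_c}}{\operatorname{av}e^{-\lambda z}}.$$

Let $C_0=\{z\ge0:\operatorname{av}z=1\}$, and let $C_{j+1}$ be the convex hull of $F(C_j)$. Each $C_j$ lies in $C_0$ and contains the all-ones vector $\mathbf 1$. The following lemma is an infinite-degree form of the two-step contraction of Bencs, de Boer, Buys and Regts [2]. We include a short proof.

**Lemma 14.** *Every $z\in C_{2j}$ has $\min_cz_c\ge1-\lambda^j$. In particular $\max_c|z_c-1|\le q\lambda^j$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $z\in C_{2j}$ and $y=F(z)$. Put $u=\max_cy_c\ge1$ and $D=-\operatorname{av}\ln y\ge0$. Then

$$\ln u+D=\operatorname{av}\ln(u/y)=\lambda\big(1-\min_cz_c\big)\le\lambda^{j+1}<1.\tag3$$

The function $t\mapsto u(t-1-\ln t)-(e^{1-t}+t-2)$ and its derivative vanish at $t=1$. It is convex on $(0,u]$, because $t^2e^{1-t}\le t\le u$ there. It is therefore non-negative on $(0,u]$. Averaging it over the entries of $y$ gives $\operatorname{av}e^{1-y}\le1+uD$.

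The inequality $\ln u\ge1-1/u$ shows that $u(1-\ln u)\le1$. It also shows that $e^{u-1}(1-\ln u)$ is non-increasing for $u\geq1$. Hence

$$(1-\ln u-D)\operatorname{av}e^{u-y}\le e^{u-1}(1-\ln u-D)(1+uD)\le e^{u-1}(1-\ln u)\le1.$$

Together with (3), this gives for every colour $a$

$$\frac1{F(y)_a}=\frac1q\sum_ce^{\lambda(y_a-y_c)}\le\operatorname{av}e^{u-y}\le\frac1{1-\lambda^{j+1}}.$$

The function $y\mapsto1/F(y)_a$ is convex, so the bound extends from $F(C_{2j})$ to $C_{2j+1}$. All entries are thus at least $1-\lambda^{j+1}$ on $F(C_{2j+1})$, and hence on $C_{2j+2}$. □

**Lemma 15.** *Fix $q\geq 3$ and $\epsilon,\eta\in(0,1)$. If $\lambda\le1-\epsilon$ and $\Delta$ is sufficiently large, then for every $X_0$ and every vertex $o$,*

$$\mathbb P\Big(\max_c|qp_{X_\tau}(o,c)-1|>\eta\Big)\le\exp(-\Delta^{0.3}).$$

*Proof.* Choose an even $J$ with $q(1-\epsilon)^{J/2}\le\eta/2$, and divide $[0,\tau]$ into $J$ equal windows. Let $U$ be the ball of radius $J$ about $o$, so that $|U|\le\Delta^{J+1}$. If a vertex $u$ has been updated by time $t$, let $\pi_t(u,\cdot)$ be the distribution from which its current colour was drawn. We require two events.

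The first is that, in each window, fewer than $\Delta^{1/3}$ vertices of $U$ receive no update. Since $|U|e^{-\tau/J}\le1/e$, a union bound over sets of $\lceil\Delta^{1/3}\rceil$ vertices shows that this fails with probability at most $Je^{-\Delta^{1/3}}$.

The second is that for all $v\in U$, $c\in[q]$ and $t\le\tau$,

$$\Big|\sum_{\substack{u\sim v\\u\text{ updated by time }t}}\big(\mathbf 1[X_t(u)=c]-\pi_t(u,c)\big)\Big|\le\Delta^{2/3}.\tag4$$

Condition on the clocks. When ordered by the times of the last updates, the terms in (4) are at most $\Delta$ martingale differences in $[-1,1]$. By Azuma's inequality, (4) fails for given $v,c,t$ with probability at most $2e^{-\Delta^{1/3}/2}$. The sum changes only when a neighbour of $v$ is updated. Averaging over the clocks, the second event therefore fails with probability at most $2q|U|(1+\Delta\tau)e^{-\Delta^{1/3}/2}$.

Assume both events. We show by induction on $j\le J$ that $qp_{X_t}(v,\cdot)$ is within $o(1)$ of $C_j$ whenever $\mathrm{dist}(v,o)\le J-j$ and $j\tau/J\le t\le\tau$. For $j=0$ there is nothing to prove.

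Take $v$ and $t$ as in the statement for $j+1$, and put

$$z=\frac{q\,m(X_t,v,\cdot)+(\Delta-\deg v)\mathbf 1}{\Delta}.$$

All but $\Delta^{1/3}$ neighbours $u$ of $v$ were last updated after time $j\tau/J$. For these, $q\pi_t(u,\cdot)$ is within $o(1)$ of $C_j$ by induction. Since $C_j$ is convex and contains $\mathbf 1$, (4) shows that $z$ is within $o(1)$ of $C_j$. Now $qp_{X_t}(v,\cdot)=F(\ell z/\beta)$, where $\ell/\beta=1+o(1)$ because $\beta<q/\Delta$. As $F$ is Lipschitz uniformly in $\lambda\le1$, the induction step follows.

The case $j=J$ and Lemma 14 prove the lemma. □

## 4.4 Warm-Up with Many Colours

When $q$ is comparable to $\Delta$, individual conditional distributions are far from uniform, so we control their sum over a neighbourhood instead. For large $q$ the range $\kappa\le1-\epsilon$ lies inside the range $\alpha<1$ in which Jerrum's pair coupling contracts. Contraction implies concentration (c.f. [20]), but the usual Lipschitz bound is too weak here. We sharpen it by tracking disagreements in one given colour separately.

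**Lemma 16.** *Fix $\epsilon,\eta\in(0,1)$ and let $\Delta$ be sufficiently large. Suppose that $\alpha\le1-\epsilon$, that $q\le4\Delta$, and that no two vertices have more than $\sqrt\Delta/\beta$ common neighbours. Then for every $X_0$, every vertex $w$ and every colour $c$,*

$$\mathbb P\Big(\beta\sum_{v\sim w}p^w_{X_\tau}(v,c)>\lambda+\eta\Big)\le\exp(-\Delta^{0.3}).$$

*Proof.* Let $S(x)=\beta\sum_{v\sim w}p^w_x(v,c)$ and $S_s(x)=E[S(X_s)\mid X_0=x]$. Since $\alpha<1$, we have $\lambda<1/2$, so every normalizing constant $Z$ is at least $q/2$.

*Step 1: the sensitivity of $S_s$.* For colourings $x$ and $y$, define vectors indexed by $V$:

$$h(u)=\mathbf 1[x(u)\ne y(u)],\qquad g(u)=\mathbf 1[\text{exactly one of }x(u),y(u)\text{ is }c]+\tfrac2q\,h(u).$$

Suppose that $x$ and $y$ differ at $j$ neighbours of $v$, and that $j_c$ of these disagreements involve $c$. By Lemma 3(b), the weight of $c$ changes by at most $\beta j_c$. The total increase of the weights and their total decrease are each at most $\beta j$, so $Z$ also changes by at most $\beta j$. Using $\beta/Z\le\alpha/\Delta$ and $1/Z\le2/q$, we obtain

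$$\|p_x(v,\cdot)-p_y(v,\cdot)\|_{\mathrm{TV}}\le\alpha(Mh)(v),\qquad|p_x(v,c)-p_y(v,c)|\le\alpha(Mg)(v).\tag5$$

The second bound also holds for $p^w$, with $w$ omitted from the sum on the right. Hence $|S(x)-S(y)|\le\langle\Lambda,g\rangle$, where $\Lambda(w)=0$ and otherwise $\Lambda(u)$ is $\beta/\Delta$ times the number of common neighbours of $u$ and $w$. Note that $\max_u\Lambda(u)\le\Delta^{-1/2}$ and $\sum_u\Lambda(u)\le\beta\Delta\le q/2$.

Run two copies from $x$ and $y$ with common clocks, coupling each update maximally. Then exactly one of the two new colours is $c$ with probability equal to the difference of their probabilities of $c$. By (5), the expectations $h_s$ and $g_s$ of our vectors at time $s$ satisfy

$$\tfrac d{ds}h_s\le-h_s+\alpha Mh_s,\qquad\tfrac d{ds}g_s\le-g_s+\alpha Mg_s+\tfrac{2\alpha}qMh_s.$$

Let $Q_s=e^{-s}e^{s\alpha M}$, a non-negative symmetric matrix that commutes with $M$. Integrating gives $h_s\le Q_sh$, and then $g_s\le Q_sg+\frac{2s}qMQ_sh\le(\mathrm{Id}+sM)Q_sg$. Therefore

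$$|S_s(x)-S_s(y)|\le\langle\Lambda_s,g\rangle,\qquad\text{where }\Lambda_s=(\mathrm{Id}+sM)Q_s\Lambda.\tag6$$

For $s\le\tau/2$ we have

$$\max_u\Lambda_s(u)\le\tau\Delta^{-1/2},\qquad\sum_u\Lambda_s(u)\le\tau e^{-\epsilon s}q/2.\tag7$$

*Step 2: the mean.* The measure $\mu_G$ is stationary and invariant under permutations of the colours. Thus $S_{\tau/2}$ has mean $\beta\deg(w)/q\le\lambda$ under $\mu_G$. By (6) and (7), every $x$ satisfies

$$S_{\tau/2}(x)\le\lambda+\tau qe^{-\epsilon\tau/2}\le\lambda+\eta/2.$$

*Step 3: the fluctuations.* The process $S_{\tau-t}(X_t)$, $t\in[\tau/2,\tau]$, is a martingale which ends at $S(X_\tau)$. By (6), recolouring $u$ from $a$ to $b$ makes it jump by at most

$$\Lambda_{\tau-t}(u)\big(\mathbf 1[c\in\{a,b\}]+2/q\big)\le2\tau\Delta^{-1/2}.$$

The new colour is $c$ with probability at most $2/q$. The predictable quadratic variation therefore grows at rate at most

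$$2\tau\Delta^{-1/2}\sum_u\Lambda_{\tau-t}(u)\Big(\mathbf 1[X_t(u)=c]+\frac4q\Big)\le2\tau^2\Delta^{-1/2}(U_t+2),$$

where $U_t=\tau^{-1}\sum_u\Lambda_{\tau-t}(u)\mathbf 1[X_t(u)=c]$.

We may generate each update from its own uniform variable, in such a way that the new colour is $c$ only if this variable is below $2/q$. Then $X_t(u)=c$ requires that $u$ has not yet been updated, or that its latest variable is below $2/q$. For fixed $t\ge\tau/2$, these events are independent over $u$ and have probability at most $e^{-\tau/2}+2/q\le3/q$. By (7) and the inequality $e^z\le1+2z$ on $[0,1]$,

$$E\big[e^{\sqrt\Delta\,U_t}\big]\le\exp\Big(\frac6q\cdot\frac{\sqrt\Delta}\tau\sum_u\Lambda_{\tau-t}(u)\Big)\le e^{3\sqrt\Delta}.$$

By Jensen's inequality, the same bound holds for the average of $U_t$ over $[\tau/2,\tau]$. Except with probability $e^{-\sqrt\Delta}$, this average is at most $4$, and the total predictable quadratic variation is then at most $6\tau^3\Delta^{-1/2}$.

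We finish with Freedman's inequality in continuous time [12]. For a martingale whose jumps have size at most $j$, the probability of rising by $z$ while the predictable quadratic variation is at most $\sigma^2$ is at most $\exp(-z^2/(2\sigma^2+2jz))$. With $z=\eta/2$, this bound is $\exp(-\Omega(\sqrt\Delta/\tau^3))$. Together with Step 2, it proves the lemma. □

## 4.5 Coalescence

**Theorem 17.** *For every $\epsilon\in(0,1)$ there is a $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$, $q\ge3$ and $B\in[0,1)$ with $\kappa\le1-\epsilon$. If $G$ has maximum degree at most $\Delta$ and no two of its vertices have more than $\sqrt\Delta/(1-B)$ common neighbours, then Huber's coupling has $E[T]=\mathrm O(n^2)$.*

*Proof.* Since $q\ge3$, we have $\lambda\le3/4$ and $\alpha\le3$. We apply Lemma 11 to the influences of Lemma 12, with $K=6$, $L=1$ and $\gamma=\epsilon/4$. It remains to check (2), and there are three cases.

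If $\lambda<1/4$, the total influence of any vertex is always at most $2\alpha<2/3$.

If $q<2/\epsilon$, apply Lemma 15 with $\eta=\epsilon/4$ to both copies and to all neighbours of $w$. Except with probability $2\Delta\exp(-\Delta^{0.3})$, the total influence of $w$ is at most

$$2\lambda(1+\eta)\Big(1-\frac{1-\eta}q\Big)\le\kappa+2\eta\le1-\frac\epsilon4.$$

Only finitely many values of $q$ occur in this case, so $\Delta_0$ depends on $\epsilon$ alone.

Otherwise $2/\epsilon\le q\le4\Delta$ and $\lambda\le\frac{1-\epsilon}{2-\epsilon}$. Hence $\alpha\le1-\epsilon$ and $2\lambda\le1-\epsilon/2$. Lemma 3 gives $p_x(v,c)\le p^w_x(v,c)/(1-1/\Delta)$. Apply Lemma 16 with $\eta=\epsilon/16$ to both copies and to all colours. Except with probability $8\Delta\exp(-\Delta^{0.3})$, the total influence of $w$ is at most

$$\frac{2(\lambda+\eta)}{1-1/\Delta}\le1-\frac\epsilon4.\qquad\square$$

Theorem 1(ii) follows from Theorem 17 and property (G2). If $q\le\sqrt\Delta$ then $1-B\le\Delta^{-1/2}$, so every graph of maximum degree at most $\Delta$ meets the hypothesis on common neighbours.

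*Proof of Theorem 2.* For large $\Delta$ we have $B>0$ and $\ell\Delta/q=\lambda(1+o(1))\le1-\epsilon/2$. Since $\omega_{x,y}(v)\le q$, the influences of Lemma 13 are at most $K/\Delta$ with $K=1+2q^2$. Take $L=q$ and $\gamma=\epsilon/4$.

Apply Lemma 15 with $\eta=\epsilon/(24q)$ to both copies and to all neighbours $v$ of $w$. Except with probability $2\Delta\exp(-\Delta^{0.3})$, any two entries of $p_{X_\tau}(v,\cdot)$ have ratio at most $\frac{1+\eta}{1-\eta}$, and likewise for $Y_\tau$. The same then holds for every interpolated distribution $p_s$, so $\omega_{X_\tau,Y_\tau}(v)\le3\eta$. The total influence of $w$ is at most $(1-\epsilon/2)(1+6q\eta)\le1-\epsilon/4$. This verifies (2), and Lemma 11 applies. □

# 5 Conclusion

A coupling of two copies can be adapted to the two colours in which they disagree. A complete coupling must serve every pair of colours at once, and Lemma 5 shows that this costs a factor of $2(1-1/q)$ on average. A symmetric coupling pays this factor on every pair. The ordered coupling charges it to pairs of distant colours, whose disagreements give rise mainly to disagreements between consecutive colours, and these pay almost nothing. This is why Huber's coupling is asymptotically optimal among symmetric local couplings and yet stops short of the uniqueness threshold.

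Our upper bounds concern coalescence and not its detection, so they do not by themselves give a new perfect sampler. Our lower bound holds for every method of detection, but only for rules that are drawn afresh and read the colouring alone. It does not cover the updates of [4, 7, 8, 17], which also read the bounding lists. It does show that a sampler based on local couplings of the Glauber dynamics, if it is to work with fewer than $(2-\epsilon)\Delta$ colours at $B=0$, must use such memory or distinguish between the colours.

Three questions remain open. For fixed $B$, and in particular for proper colourings, we do not know the threshold of the best asymmetric local coupling. We do not know whether the condition on common neighbours in Theorem 17 can be removed. Finally, the bound $\mathrm O(n^2)$ comes from a union bound over all colourings, and we expect the true coalescence time to be $\mathrm O(n\log n)$.
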